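# How Long Must a User's History Be? Sharp Horizons for Causal Behavior Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal sequential recommenders learn which interactions trigger which others from many short user histories. Each history is confounded by its user's unobserved tastes. We determine how long the histories must be when the number of users is unlimited and each follows an arbitrary positive Markov chain on $n$ possible baskets.

Whether replacing one basket by another changes the probability of a subsequent event is identified from $4n-2$ consecutive baskets, and in general from no fewer. The whole Granger causal graph is identified at the same length, with feedback and within-basket dependence allowed. For multi-item baskets the graph requires length at least $4n-20$, so unrestricted baskets over $d$ items need $2^{d+2}-O(1)$ steps. With one item per step, the length is linear in the catalog size, even for relations between clusters.

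More generally, an explicit integer index governs the length needed for a polynomial hypothesis. An algebraic hypothesis about finitely many states needs only bounded length if and only if it is invariant under diagonal similarity. In particular, seven baskets identify causal relations defined through odds.

## I. Introduction

A customer who buys a tent often buys a sleeping bag next. The tent may have prompted the second purchase, or the customer may simply like camping. Only in the first case will promoting tents sell sleeping bags.

Wang et al. [1] address this distinction by learning a causal graph together with a sequential recommender. Their model, Causer, predicts each item from the user and from the causally relevant part of the history, and it groups items into clusters. Their identifiability argument concerns a population score from which the user argument is omitted. In their data, however, the average history has between 3 and 53 interactions, too few to learn an individual's behavior. We therefore ask: *if users may differ arbitrarily, how many interactions per user does causal discovery need?*

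There are three difficulties. (1) The distribution of users is infinite-dimensional, so no fixed length recovers it. (2) Effects of opposite signs cancel across users, so we need a second moment of the individual effect. (3) A second moment requires repeated measurements, and with feedback the first outcome changes the chance that a second measurement takes place.

We treat (1) and (2) by asking which polynomials in a user's transition matrix are expectations of statistics. For (3), spanning-tree polynomials let us join measurements with a weight that does not depend on their outcomes. The lower bounds come from time reversal. It preserves the length of a history, but turns a linear causal hypothesis into a polynomial equation of degree $2n-1$.

Our contributions are as follows.

- We find the exact length, $4n-2$, needed for one causal comparison (Theorem 1).
- We show that a polynomial hypothesis of degree $k$ and index $c\ge1$ needs length $2cn+O(k+c)$ (Theorem 2).
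- We determine the length needed for the item-level graph up to an additive constant, and show that clustering does not remove the dependence on $n$ (Theorem 3).
- We characterize the algebraic hypotheses on finitely many states that bounded histories identify (Theorem 4).

Section II gives the setting, Section III the tools and Section IV the theorems. Section V discusses earlier work, Section VI gives examples and Section VII concludes.

## II. Preliminaries

### A. Sequential Recommendation

Let $\mathcal X$ be a set of $n$ states. In the application, $\mathcal X$ consists of all baskets with at most $s$ of $d$ items, including the empty basket. The case $s=1$ is next-item recommendation.

A user has a *type* $\theta=(\nu,P)$, consisting of an initial distribution and a transition matrix, both strictly positive. The type is *stationary* if $\nu P=\nu$. A *population* is any probability measure $\mu$ on types. At length $m$ we observe the exact law

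$$p_\mu(\gamma)=\int \nu(\gamma_1)P^\gamma\,d\mu,\qquad P^\gamma=\prod_{t<m}P(\gamma_t,\gamma_{t+1}),\qquad \gamma\in\mathcal X^m.$$

This is a personalized Markov chain [2] without a factorization assumption. The items of a basket may be dependent given the user and the past, for example through a transient unlogged event. A *statistic* is a real function on $\mathcal X^m$.

### B. Causal Discovery

Suppose each basket is generated from the type, the previous basket and fresh noise. Then $P(x,B)=\sum_{y\in B}P(x,y)$ is the probability of the event $B$ after an intervention sets the current basket to $x$.

**Definition 1.** For item sets $C,D$, let $B_D$ be the set of baskets meeting $D$. The edge $C\to D$ is *absent* if, for almost every user,
$$P(x,B_D)=P(x\setminus C,B_D)\quad\text{for all }x.$$

For single items, this is Granger non-causality [3] conditional on the user. It says that filtering $C$ out of the history, as in [1], leaves the prediction unchanged. We do not require the graph to be acyclic.

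**Definition 2.** A *hypothesis* is a Borel set $\mathcal H$ of transition matrices. A population satisfies it if $P\in\mathcal H$ almost surely. It is *identified at length $m$* if no population satisfying it has the same length-$m$ law as one violating it. The least such $m$ is its *horizon*, $\operatorname{hor}(\mathcal H)$. The horizon of an edge is that of its absence.

If a statistic has mean $w(\theta)F(P)^2$ under every type, with $w>0$, then $F=0$ is identified. Finite intersections of identified hypotheses are identified. For the opposite direction we use a standard convexity argument.

**Lemma 1.** Let $\emptyset\ne\Theta_0\subset\Theta$ be sets of types. Suppose that every statistic whose mean is nonnegative on $\Theta$ and zero on $\Theta_0$ has mean zero on $\Theta$. Then there is a finitely supported population on $\Theta_0$ with the following property. For every $\theta\in\Theta$, its law is also produced by a finitely supported population on $\Theta$ that gives $\theta$ positive mass.

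*Proof.* Let $\mathcal C_0\subset\mathcal C$ be the convex hulls of the laws of the two sets of types. Choose $p$ in the relative interior of $\mathcal C_0$.

If $p$ were not in the relative interior of $\mathcal C$, some affine function would be nonnegative on $\mathcal C$, zero at $p$, and not identically zero on $\mathcal C$. It would vanish on $\mathcal C_0$, contrary to the assumption. Hence $p=\varepsilon p_\theta+(1-\varepsilon)p'$ for some $\varepsilon>0$ and $p'\in\mathcal C$. ∎

We also use the unmixedness theorem [4, Ch. 18]. If $q$ equations on a smooth variety cut out a set of codimension $q$, their ideal has no embedded components. If the set is also irreducible and generically reduced, the ideal is prime.

## III. Observable Polynomials

### A. Tree Polynomials and the Index

Write $A=P-I$. We regard polynomials in $P$ as polynomials in the off-diagonal entries of $A$, and evaluate them on all complex matrices with zero row sums.

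Let $\tau_v(A)$ be the determinant of $-A$ with row and column $v$ deleted. Then

$$\operatorname{adj}(-A)_{uv}=\tau_v\ \text{ for all }u,\qquad \tau^{\mathsf T}A=0. \tag{1}$$

For positive $P$, the vector $\tau$ is positive and proportional to the stationary distribution, by the Markov chain tree theorem. Each $\tau_v$ is a determinant of independent linear forms, so it is irreducible and homogeneous of degree $n-1$. It involves every row except row $v$. Thus the $\tau_v$ are pairwise coprime.

View a monomial $g$ in matrix entries as a directed multigraph. Let $\operatorname{div}g\in\mathbb Z^{\mathcal X}$ be its out-degree minus its in-degree. We write $e_v$ for the unit vectors.

**Definition 3.** Let $F$ have degree $k\ge1$. A *presentation* of $F$ consists of:

- a polynomial $\sum_g\alpha_g g$ of degree at most $k$ in all $n^2$ entries, equal to $F$ on matrices with zero row sums;
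- a vector $a\in\mathbb Z^{\mathcal X}$ with $\operatorname{div}g\le a$ coordinatewise for each of its monomials.

Its *size* is $\sum_v a_v\ge0$. The *index* of $F$ is the least size of a presentation.

For a presentation of size $c$, put

$$\widehat F(M,h)=\sum_g\alpha_g\,g(M)\,h^{a-\operatorname{div}g}.$$

This polynomial is homogeneous of degree $c$ in $h$. Write $M^h=\operatorname{diag}(h)^{-1}M\operatorname{diag}(h)$. If $Mh=0$ and $h$ has no zero coordinate, then $\widehat F(M,h)=h^aF(M^h)$.

Define the complex varieties

$$\begin{aligned}
Y&=\{(M,h):h\ne0,\ Mh=0\},\\
W_y&=\{(M,h)\in Y:h_y=0\},\\
U_y&=\{(M,h)\in W_y:M_{yv}=0\text{ for }v\ne y\}.
\end{aligned}$$

Each is a vector bundle over an irreducible base, so each is irreducible. Each is preserved by rescaling the rows of $M$.

Call the presentation *reduced* if $\widehat F$ vanishes identically on no $W_y$. Call a state $y$ *free* if $\widehat F$ does not vanish identically on $U_y$.

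**Lemma 2.** If $k\le n-2$, a presentation of least size $c$ is reduced and has at least $n-k-c$ free states.

*Proof.* Split $\widehat F$ into components that are homogeneous in each row of $M$. Each component involves a set $R$ of at most $k$ rows. If $\widehat F$ vanishes on $W_y$ or $U_y$, so does each component.

Suppose $\widehat F$ vanishes on $W_y$, and consider the ideal generated by $h_y$ and $(Mh)_u$ for $u\in R$. Away from $h=0$ it defines a smooth irreducible variety of codimension $|R|+1$. The set $h=0$ has codimension $n>|R|+1$. By unmixedness the ideal is prime, so it contains the corresponding component. Summing over components gives

$$\widehat F=h_yG+\sum_uG_u\,(Mh)_u .$$

Give $M_{uv}$ weight $e_u-e_v$ and $h_v$ weight $e_v$. Then $\widehat F$, $h_y$ and $(Mh)_u$ have weights $a$, $e_y$ and $e_u$. We may therefore take $G$ real, of weight $a-e_y$, and of degree at most $k$ in $M$. Now $G(M,\mathbf 1)$ and $a-e_y$ form a smaller presentation, a contradiction.

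For the second claim, fix a component that is nonzero on $Y$, with row set $R$. For generic rows $M_R$, it is a nonzero form of degree $c$ on $\ker M_R$. This kernel is a generic subspace of dimension at least two, so the coordinates $h_y$ are pairwise non-proportional on it. Each non-free $y\notin R$ supplies a linear factor $h_y$ of the form. There are at most $c$ such states. ∎

### B. Joining Measurements

Call $Q$ *observable from $z$ at length $m$* if some statistic has mean $\nu(z)Q(P)$ under every type. These polynomials are spanned by the $P^\gamma$ for walks $\gamma$ from $z$ with at most $m-1$ edges. The monomials $A^\gamma$ have the same span, because deleting loops from a walk leaves a walk.

By Euler's theorem, a monomial is a walk from $z$ to $u$ if its divergence is $e_z-e_u$ and all its edges lie in the weak component of $z$.

**Lemma 3.** Suppose $E$ has a presentation with vector $e_{w_0}+\dots+e_{w_q}$. Let $\Gamma$ be the monomial of a path from $z$ to $w_0$ that visits every state. Then $\Gamma E\tau_{w_1}\cdots\tau_{w_q}$ is observable from $z$ at length
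$$1+\deg\Gamma+\deg E+q(n-1).$$

*Proof.* Each monomial $g$ in the presentation satisfies
$$\operatorname{div}g=\sum_{i=0}^q(e_{w_i}-e_{u_i})$$
for some states $u_i$ depending on $g$. In the term containing $g$, use (1) to expand $\tau_{w_i}$ as $\operatorname{adj}(-A)_{u_iw_i}$. Every monomial of this cofactor has divergence $e_{u_i}-e_{w_i}$.

Each resulting monomial of the whole product has divergence $e_z-e_{u_0}$. It is connected because it contains $\Gamma$. Hence it is a walk from $z$. ∎

### C. Time Reversal

Under stationary types, the mean of a statistic is $Q/\sum_v\tau_v$, where

$$Q=\sum_{\gamma\in\mathcal X^m}\alpha_\gamma\,\tau_{\gamma_1}P^\gamma. \tag{2}$$

Time reversal sends $A$ to $\bar A=(A^{\mathsf T})^{\tau}$. It preserves principal minors, hence $\tau$, and it is an involution on positive chains. Therefore

$$Q^\dagger(A):=Q(\bar A)=\sum_\gamma\alpha_\gamma\,\tau_{\gamma_m}P^{\operatorname{rev}\gamma}$$

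is again of the form (2), and has degree at most $m+n-2$.

In contrast, a presentation of size $c$ gives the polynomial

$$F^\dagger(A):=\widehat F(A^{\mathsf T},\tau(A))=\tau^aF(\bar A),\qquad \deg F^\dagger=k+c(n-1). \tag{3}$$

The degree is exact because reversal is birational and homogeneous of degree one.

We need a way to pass from $Y$ to reversed chains. Call $(M,h)\in Y$ *regular* if every $n-1$ rows of $M$ are independent. Regular points are dense in each $W_y$ and each $U_y$.

At a regular point, the left null vector $p$ of $M$ has no zero coordinate. Define $A$ by $A^{\mathsf T}=\operatorname{diag}(p)M\operatorname{diag}(p)^{-1}$. Then $A$ has zero row sums and rank $n-1$, so $\tau(A)$ is a nonzero multiple of $\operatorname{diag}(p)h$. Since $\widehat F(A^{\mathsf T},\operatorname{diag}(p)h)=p^a\widehat F(M,h)$, we obtain

$$\widehat F(M,h)=0\iff F^\dagger(A)=0. \tag{4}$$

Points of $W_y$ give $\tau_y(A)=0$. Points of $U_y$ give matrices in
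$$L_y=\{A:A_{uy}=0\text{ for all }u\ne y\}.$$

Thus, for a reduced presentation, $F^\dagger$ is coprime to every $\tau_y$. It is also nonzero on $L_y$ whenever $y$ is free. By (3) and unique factorization, a reduced presentation has least size.

**Lemma 4.** Let $F$ have degree $k$ and a reduced presentation of size $c$ with $f$ free states. Suppose $jc\ge2$. If $F^j$ divides a nonzero polynomial of the form (2), then

$$m\ \ge\ j\bigl(k+c(n-1)\bigr)+f-(n-2).$$

*Proof.* Reverse the factorization of $Q$ and clear denominators, which are products of the $\tau_v$. Coprimality gives
$$Q^\dagger=(F^\dagger)^jG$$
for a nonzero polynomial $G$.

Fix a free state $y$ and restrict to $L_y$. There $\tau_y=0$, and every other $\tau_v$ is $A_{yy}$ times a polynomial not involving row $y$. A walk starting outside $y$ cannot enter $y$. Hence $Q^\dagger|_{L_y}$ is $A_{yy}$ times a polynomial not involving row $y$.

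On the other hand, $(F^\dagger)^j|_{L_y}$ is nonzero and divisible by $A_{yy}^{jc}$. Since $jc\ge2$, this forces $G|_{L_y}=0$.

Every monomial of $G$ therefore contains an off-diagonal variable from the column of each free state. So $\deg G\ge f$, and comparing degrees proves the claim. ∎

## IV. Identifiability Analysis

### A. One Causal Comparison

**Theorem 1.** Let $x\ne x'$, let $2\le|B|\le n-2$, and put $\ell=P(x,B)-P(x',B)$.

1. For $j\ge1$, there is a length-$m$ statistic with mean $w(\theta)\ell^j$, for some positive continuous $w$, if and only if $m\ge j(2n-1)$.
2. The horizon of $\ell=0$ is exactly $4n-2$.

At every shorter length, a finitely supported population of stationary users with $\ell=0$ has the same law as a population containing any prescribed stationary user. The upper bounds hold for every $B$.

*Proof.* Put $\delta=1_B(x)-1_B(x')$. Then $\ell=A(x,B)-A(x',B)+\delta$ has a presentation with $a=e_x+e_{x'}$, and

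$$\widehat\ell=h_{x'}\sum_{b\in B}M_{xb}h_b-h_x\sum_{b\in B}M_{x'b}h_b+\delta h_xh_{x'}. \tag{5}$$

*Upper bounds.* Let $\Gamma$ be a path that ends at $x$ and visits every state except $x'$ exactly once. It has $n-2$ edges. Apply the proof of Lemma 3, with $w_0=x$, to

$$\Gamma\,\ell^j\,\tau_x^{j-1}\tau_{x'}^j.$$

We only need to check that $x'$ is joined to the other states. For a monomial $g$ of $\ell^j$, there are two cases.

- All the $u_i$ equal $x'$. Then $(\operatorname{div}g)_{x'}=-j$, so $g$ contains an edge entering $x'$ from another state.
- Some $u_i$ differs from $x'$. Order the $u_i$ so that this one is matched with a factor $\tau_{x'}$. Every monomial of that cofactor contains such an edge.

The product is thus observable at length
$$1+(n-2)+j+(2j-1)(n-1)=j(2n-1).$$
The weight multiplying $\ell^j$ is positive. Taking $j=2$ identifies $\ell=0$.

*Lower bounds.* Fix $y$ and a generic $h$ with $h_y=0$. Both $B$ and its complement contain a state other than $y$, so the vector $1_Bh$ is not proportional to $h$. The two sums in (5) can therefore be chosen independently subject to $Mh=0$. At least one of $h_x,h_{x'}$ is nonzero, so the presentation is reduced. The same argument shows that every $y\notin\{x,x'\}$ is free.

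By Lemma 4, a nonzero polynomial (2) divisible by $\ell^j$ requires $m\ge j(2n-1)$.

Now restrict to stationary types, and note that the hyperplane $\ell=0$ contains the uniform chain. In part 1, $Q/\ell^j$ is locally bounded near that chain, so $\ell^j$ divides $Q$. In part 2, a nonnegative $Q$ vanishing on the hyperplane is divisible by $\ell^2$. It is therefore zero when $m<4n-2$, and Lemma 1 applies. ∎

The obstruction persists with infinitely many users, even though every sequence has positive probability.

### B. General Polynomial Hypotheses

**Theorem 2.** Let $F$ be an irreducible real polynomial of degree $k\le n-2$ that takes both signs on positive chains. Let $c$ be its index. If $c\ge1$, then

$$2c(n-1)+k-c+2\ \le\ \operatorname{hor}(F=0)\ \le\ 2c(n-1)+4k+1.$$

If $c=0$ and a presentation of size zero involves only states in $S$, then $\operatorname{hor}(F=0)\le|S|+4k$. Both upper bounds hold for every nonconstant polynomial.

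*Proof.* Take a presentation of size $c$. The negative part of $a$ has total at most $k$. So there is a loop-free monomial $g_0$ of degree at most $k$ with $a+\operatorname{div}g_0\ge0$: draw edges from negative coordinates to positive ones. Put $E=(g_0F)^2$.

If $c\ge1$, apply Lemma 3 with $q=2c-1$ and a Hamiltonian path $\Gamma$. If $c=0$, every monomial of $E$ has zero divergence, and multiplying by a path through $S$ makes each one a walk. This proves the upper bounds.

For the lower bound, the zero set of $F$ separates the set of positive chains, so it has codimension one there. Its singular points have codimension at least two. It thus contains a smooth piece across which $F$ changes sign. By irreducibility, $F$ divides every polynomial vanishing on that piece.

Let $Q\ge0$ be of the form (2) and vanish where $F=0$. Then $Q=FR$, and nonnegativity forces $R$ to vanish on the same piece. So $F^2$ divides $Q$. Apply Lemma 4 with $j=2$ and $f\ge n-k-c$, and then Lemma 1. ∎

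### C. Item-level and Cluster-level Graphs

An absent edge imposes many comparisons at once. We first show that this does not appreciably shorten the horizon.

We use Bott's theorem and the Cauchy formula [5, Cors. 4.1.9 and 2.3.3] in the following form. Let $\mathcal Q=\mathcal O^n/\mathcal O(-1)$ on $\mathbb P^{n-1}$, and let $0\le q\le n-2$ and $e>q$. For a partition $\lambda$, the group $H^q(S_\lambda\mathcal Q\otimes\mathcal O(-e))$ vanishes unless $\lambda_{n-1-q}\ge e-q$. The bundle $\mathcal E_t=\operatorname{Sym}^t(\mathcal Q^{\oplus n})$ is a sum of bundles $S_\lambda\mathcal Q$ with $|\lambda|=t$. Hence

$$H^q(\mathbb P^{n-1},\mathcal E_t(-e))=0\quad\text{if }t<(e-q)(n-1-q). \tag{6}$$

**Lemma 5.** Let $\{x_i,x_i'\}$, $1\le i\le r$, be disjoint pairs, each contained in $B$ or in $B^c$. Put $\ell_i=P(x_i,B)-P(x_i',B)$. If $1\le r\le\min(|B|,|B^c|)-2$, then
$$\operatorname{hor}(\ell_1=\dots=\ell_r=0)\ge4n-4.$$

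*Proof.* We apply Lemma 1 at length $4n-5$. Let $\Theta$ consist of the types with $\ell_1=\dots=\ell_{r-1}=0$, and let $\Theta_0$ also require $\ell_r=0$. Initial distributions are arbitrary, so we may treat each starting state $z$ separately.

Let $Q$ be observable from $z$, nonnegative on $\Theta$ and zero on $\Theta_0$. Then
$$Q\in(\ell_1,\dots,\ell_{r-1},\ell_r^2).$$
This ideal is homogeneous in $A$. It suffices to show that each homogeneous member $Q=\sum\alpha_\gamma A^\gamma$, with walks from $z$ of at most $4n-6$ edges, vanishes on $\Theta$. Its presentation with $a=e_z$ gives $\widehat Q=\sum\alpha_\gamma M^\gamma h_{\operatorname{end}\gamma}$.

*Step 1: divide.* Take $h$ up to scale. Then $Y$ is a vector bundle over $\mathbb P^{n-1}$, and $\mathcal E_t$ is the sheaf of functions of degree $t$ on its fibers.

The fiberwise linear forms $\widehat\ell_i$ involve disjoint rows, so on each fiber the nonzero ones are independent. By (5), $\widehat\ell_i$ vanishes on a whole fiber only if $h_{x_i}=h_{x_i'}=0$, or if $h$ vanishes on $B$ or on $B^c$. The locus where $q\ge1$ of the forms vanish thus has codimension greater than $q$. It follows that any subfamily cuts out an irreducible, generically reduced, and hence reduced, complete intersection in $Y$.

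Let $Z$ be cut out by the first $r-1$ forms. Where all $h_v\ne0$, we have $\widehat Q\in(\widehat\ell_1,\dots,\widehat\ell_{r-1},\widehat\ell_r^{\,2})$. By unmixedness, this holds locally everywhere. So on $Z$,

$$\widehat Q=\widehat\ell_r^{\,2}R,$$

where $R$ is a section of $\mathcal O(-3)$ of degree $t\le4n-8$ in $M$.

*Step 2: extend.* In degree $t$, the $q$th term of the Koszul resolution of $\mathcal O_Z(-3)$ is a sum of copies of $\mathcal E_{t-q}(-3-2q)$. For $1\le q\le r-1\le n/2-3$,

$$t-q<4(n-2)\le(q+3)(n-1-q). \tag{7}$$

By (6), the $q$th cohomology of the $q$th term vanishes. Hence $R$ extends to $Y$ with the same degrees.

*Step 3: restrict.* Fix $y\notin\{x_r,x_r'\}$. We claim that $R=0$ on $U_y$.

We have $U_y=Y'\times\mathbb C^n$, where $Y'$ is the analogue of $Y$ without state $y$, and $\mathbb C^n$ records column $y$. If a pair contains $y$, its form vanishes on $U_y$. The other forms restrict to their analogues on $Y'$. Thus $Z\cap U_y=Z'\times\mathbb C^n$. The argument of Step 1 still applies, so $Z'$ is a reduced irreducible complete intersection on which $\widehat\ell_r\not\equiv0$.

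On $U_y$, a walk that visits $y$ stays there, and its term in $\widehat Q$ is multiplied by $h_y=0$. So neither $\widehat Q$ nor $\widehat\ell_r$ depends on column $y$. The same is therefore true of $R$ on $Z'\times\mathbb C^n$.

When column $y$ is zero, $\ker M$ contains both $h$ and $e_y$. Then $R(M,\cdot)$ restricts to a section of $\mathcal O(-3)$ on a projective line, and so vanishes. Hence $R=0$ on $Z'\times\mathbb C^n$.

Finally, restriction from $Y'$ to $Z'$ is injective on sections of $\mathcal O(-3)$ of degree at most $t$. Indeed, by (6) for $n-1$ states, the $(q-1)$st cohomology of the $q$th Koszul term vanishes when $t-q<(q+4)(n-1-q)$, which follows from (7). Apply this to the coefficients of $R$ as a polynomial in column $y$. The claim follows.

*Step 4: count degrees.* The function $G(A)=R(A^{\mathsf T},\tau(A))$ has no poles outside $\{\tau=0\}$, a set of codimension at least two. So it is a polynomial, of degree $t-3(n-1)\le n-5$. By Step 3, it vanishes on $n-2$ of the spaces $L_y$. As in Lemma 4, a nonzero polynomial with this property has degree at least $n-2$. Hence $G=0$.

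Applying (4) to the $\ell_i$ and to $Q$ shows that $\widehat Q$ vanishes at every regular point of $Z$. Such points are dense, since $Z$ is irreducible and contains the point given by the uniform chain and $h=\mathbf 1$. Thus $\widehat Q=0$ on $Z$, and $Q=0$ on $\Theta$. ∎

**Theorem 3.** Let $d\ge4$, and let $\mathcal X$ consist of the $n$ baskets with at most $s$ items. Every edge, between items or clusters, is identified at length $4n-2$. Moreover:

1. If $s\ge2$, every edge between distinct items has horizon at least $4n-20$.
2. If $s=1$, and $C,D$ are disjoint and nonempty with $|D|\ge2$, then $C\to D$ has horizon at least $4(n-|C|)+2$. For a single source item, its horizon is exactly $4n-2$.
3. If $s=1$, every edge between distinct items has horizon between $2n$ and $2n+3$.

*Proof.* Absence of an edge is a finite intersection of comparisons, so Theorem 1 gives the general upper bound.

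For lower bounds we may merge states. Given a surjection $\rho:\mathcal X\to\mathcal X'$, lift a type on $\mathcal X'$ by

$$\nu(x)=\frac{\nu'(\rho x)}{|\rho^{-1}(\rho x)|},\qquad P(x,y)=\frac{P'(\rho x,\rho y)}{|\rho^{-1}(\rho y)|}.$$

Populations with equal laws lift to populations with equal laws, and merged states receive identical rows.

For part 1, consider $i\to b$. Its absence compares the pairs $\{x,x\cup\{i\}\}$ with $i\notin x$. By symmetry there are $|B|$ such pairs, where $B=B_{\{b\}}$, and $|B|\le|B^c|$. If $s\ge3$, merge each of two pairs inside $B$ and each of two outside. If $s=2$, then $|B^c|\ge|B|+2$, and we merge only two pairs outside $B$. In both cases Lemma 5 applies to the remaining pairs on at least $n-4$ states. It gives $4(n-4)-4=4n-20$.

For part 2, merge all but one item of $C$ with the empty basket. One comparison remains, on $n-|C|+1$ states, and Theorem 1 applies.

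For part 3, the hypothesis is $A_{xy}-A_{x'y}=0$ for three distinct states. The vector $a=e_x+e_{x'}-e_y$ gives $\widehat F=h_{x'}M_{xy}-h_xM_{x'y}$, which vanishes identically on no $W_v$. The index is one, and Theorem 2 applies. ∎

The upper bound recovers the directed graph itself, without a faithfulness assumption. The lower bounds carry over to every model class that contains these chains, including sufficiently flexible recurrent models.

### D. What Short Histories Can Identify

Fix a finite nonempty set $S$ of states. Let $\mathcal K$ be the set of positive $S\times S$ matrices with all row sums below one. For a Borel set $\mathcal H\subset\mathcal K$ and $n>|S|$, let $\mathcal H_n$ be the hypothesis $P_{SS}\in\mathcal H$ on $n$ states.

Call $\mathcal H$ *invariant* if $K\in\mathcal H$, $h>0$ and $K^h\in\mathcal K$ imply $K^h\in\mathcal H$. The map $K\mapsto K^h$ is the algebraic form of Doob's transform, which describes a chain conditioned on its eventual fate.

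**Theorem 4.**

1. If $\mathcal H$ is not invariant, then $\operatorname{hor}(\mathcal H_n)\ge n-2|S|$.
2. If $\mathcal H$ is invariant and defined in $\mathcal K$ by polynomial equations, then $\operatorname{hor}(\mathcal H_n)$ is bounded independently of $n$.

*Proof.* For part 2, let $F$ vanish on $\mathcal H$, and group its monomials by divergence as $F=\sum_\delta F_\delta$. For $K\in\mathcal H$ and all $h$ near $\mathbf 1$,
$$0=F(K^h)=\sum_\delta h^{-\delta}F_\delta(K).$$
So each $F_\delta$ vanishes on $\mathcal H$. By the Hilbert basis theorem, finitely many such polynomials define $\mathcal H$. Each nonconstant one has a presentation of size zero on $S$, and Theorem 2 applies.

For part 1, let $m\le n-2|S|-1$. Choose $K\in\mathcal H$ whose orbit $\Omega=\{K^h:h>0\}\cap\mathcal K$ is not contained in $\mathcal H$. We apply Lemma 1 with $\Theta=\{P_{SS}\in\Omega\}$ and $\Theta_0=\{P_{SS}=K\}$. As before, it suffices to consider $Q$ observable from one state $z$, nonnegative on $\Theta$ and zero on $\Theta_0$.

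Let $\mathcal A(K)$ be the affine space of real matrices with zero row sums and $A_{SS}=K-I$. The polynomial $Q$ vanishes on $\mathcal A(K)$. So does its derivative in each zero-row-sum direction whose $S\times S$ block is tangent to $\Omega$ at $K$. These statements hold at positive chains, which minimize $Q$ on $\Theta$, and they extend as polynomial identities.

Both properties are preserved by rescaling rows outside $S$. They therefore pass to each component $Q_0=\sum\alpha_\gamma A^\gamma$ of $Q$ that is homogeneous in each of those rows. Let $R$ consist of $S$ and the rows occurring in $Q_0$. Then
$$|R|\le|S|+m-1\le n-|S|-2.$$

Take $A\in\mathcal A(K)$ and a vector $h$ without zero coordinates such that $(Ah)_u=0$ for $u\in R$. Let $A^{[h]}$ agree with $A^h$ on the rows in $R$ and with $A$ elsewhere. It has zero row sums, and telescoping gives

$$h_zQ_0(A^{[h]})=\sum_\gamma\alpha_\gamma A^\gamma h_{\operatorname{end}\gamma}.$$

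Replace $h$ by $\mathbf 1+\varepsilon(h-\mathbf 1)$. The right side is affine in $\varepsilon$. The left side has zero value and zero derivative at $\varepsilon=0$. Taking $\varepsilon=1$ gives $Q_0(A^{[h]})=0$.

It remains to show that these matrices fill a nonempty open subset of $\mathcal A(K')$ for each $K'\in\Omega$. Choose $h'>0$, nonconstant on $S^c$, whose restriction to $S$ transforms $K'$ into $K$. Choose $A'\in\mathcal A(K')$ with $(A'h')_u=0$ for $u\in R$ and with $A'_{R,S^c}$ of full row rank. This is possible because each row of that block is subject to just two independent affine conditions, and $|S^c|-2\ge|R|$.

By full rank, every nearby $A''\in\mathcal A(K')$ admits a nearby positive $h''$ that agrees with $h'$ on $S$ and satisfies $(A''h'')_u=0$ on $R$. Put $A=(A'')^{[h'']}\in\mathcal A(K)$ and $h=1/h''$. Then $(Ah)_u=0$ on $R$ and $A''=A^{[h]}$, so $Q_0(A'')=0$.

Thus every component of $Q$ vanishes on $\mathcal A(K')$, and Lemma 1 completes the proof. ∎

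Odds ratios are invariant, and for them the statistic is explicit.

**Corollary 1.** For any states $x,x',y$, the hypothesis
$$\Delta:=P(x,x)P(x',y)-P(x,y)P(x',x)=0$$
is identified at length seven. In particular, suppose baskets are unrestricted and their items are independent given the user and the previous basket. Within this model, seven baskets identify the item-level graph, including cycles.

*Proof.* Expanding the three path probabilities gives

$$\begin{aligned}
&p_\mu(x,x,x,x',y,x',y)-2p_\mu(x,x,x',x,y,x',y)+p_\mu(x,x',x,y,x',x,y)\\
&\qquad=\int\nu(x)P(x,x')P(y,x')\,\Delta^2\,d\mu .
\end{aligned}$$

For the second claim, take $y=x\,\triangle\,\{b\}$. Under independence, $P(u,y)/P(u,x)$ is the odds of item $b$ after basket $u$, or their reciprocal. So $\Delta=0$ exactly when $b$ has the same probability after $x$ and after $x'$. ∎

*Remark (restarts).* Suppose each user supplies several independent sessions, each started from $\nu$. Four sessions of length two identify the hypothesis $\ell=0$ of Theorem 1. Let $I_t$ indicate that session $t$ ends in $B$. Multiply $(I_1-I_2)(I_3-I_4)$ by the indicator that the starts are $x,x',x,x'$. The mean is $\nu(x)^2\nu(x')^2\ell^2$.

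With $\sigma\le3$ sessions of total length $m$, the polynomial $Q^\dagger$ in Lemma 4 has degree at most $m+\sigma(n-2)$. On $L_y$ it has degree at most $\sigma<4$ in row $y$. The same proof gives $m+\sigma(n-2)\ge5n-4$, so $m\ge2n+2$. Thus four is the least number of sessions for which a length independent of $n$ suffices.

## V. Related Work

**Relation with sequential recommendation.** Personalized Markov chains for baskets come from [2]. The user-dependent predictor, the filtering interpretation of an edge and the cluster-level graph come from [1]. That paper assumes acyclicity and factorizes the likelihood over items, so our lower bounds do not contradict its theorem. Theorem 3 and Corollary 1 show how much the factorization matters for first-order users: it reduces the required length from about $2^{d+2}$ to at most seven.

**Relation with panel data.** Separating state dependence from heterogeneity is a classical problem [6]. Chamberlain [7] studied Granger causality conditional on a latent individual effect. Odds ratios are the identified parameters in dynamic logit models [8], [9], and Theorem 4 gives a nonparametric reason for their role.

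The closest model to ours is that of Browning and Carro [10], who allow unrestricted heterogeneity in two-state chains and study recovery of the mixing distribution. Results for finite mixtures [11], [12] bound the number of types. Bonhomme, Dano and Graham [13] characterize moment conditions under unrestricted feedback with a parametric outcome model. Viewing identification as a moment problem, as Lemma 1 does, is standard; see [14]. We know of no earlier determination of the horizons above, or of an analogue of Theorem 4.

**Relation with exchangeability.** Diaconis and Freedman [15] characterize mixtures of recurrent Markov chains through the symmetries of infinite trajectories. Lee [16] gives nonparametric tests for discrete panels. The causal de Finetti theorem [17] obtains causal structure from exchangeable data when mechanisms vary independently of one another. Here the trajectories are finite and a user's mechanisms may be arbitrarily dependent.

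## VI. Examples

Table I evaluates Theorem 3 with $s=1$ at the catalog sizes reported in [1]. These are worst-case thresholds for the model class, not experiments on the datasets.

**Table I. Observed and required history lengths.**

| Dataset | Items | Mean length | Item to item, at least | Item to cluster, exactly |
|---|---:|---:|---:|---:|
| Epinions | 683 | 3.01 | 1,368 | 2,734 |
| Foursquare | 5,494 | 52.68 | 10,990 | 21,978 |
| Patio | 2,952 | 4.14 | 5,906 | 11,810 |
| Baby | 6,178 | 4.56 | 12,358 | 24,714 |
| Video | 9,275 | 7.15 | 18,552 | 37,102 |

One can instead ask whether item $i$ changes the odds of item $b$ against no interaction. Corollary 1, with $x=\emptyset$, $x'=\{i\}$ and $y=\{b\}$, identifies this relation from seven steps for every catalog.

## VII. Conclusion, Limitation and Future Work

**Conclusion.** A finite history per user identifies the causal graph under arbitrary heterogeneity, but the necessary length is proportional to the number of possible baskets. Among algebraic hypotheses on finitely many states, bounded histories identify exactly those invariant under diagonal similarity. Odds-based edges, within-basket independence and independent restarts each make short histories sufficient.

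**Limitation and Future Work.** Our results concern exact identification. The positive weights in our statistics can be very small, and we do not bound the number of users needed for estimation. The upper bounds assume positive, time-homogeneous, first-order dynamics. The lower bounds allow cycles and need not hold when acyclicity is known. The additive gap of 18 in Theorem 3(1) remains open, as do the sharp horizons for longer memory.
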